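# EDGE FREQUENCIES AND THE UNIQUENESS OF THE AMP ESSENTIAL GRAPH

Claude

*Autonomous unpublished manuscript*

The essential graph of Andersson and Perlman represents an AMP Markov equivalence class of chain graphs by drawing an arrow when some member has it and no member has its reverse. We ask whether this veto can be relaxed by counting members. First, every strictly positive rational probability distribution on an AMP class is shown to be the exact marginal of the uniform distribution on a larger class, whose essential graph is obtained by adding new vertices and arrows into them. Second, among all rules that decide each edge from the proportions of members in which it takes its three states, only the essential graph rule always returns a member of the class. Third, consider drawing an arrow when it occurs more than $t$ times as often as its reverse. For an absolute constant $c>0$, all large $n$ and every $1\le t\le (cn/\log n)^n$, this creates a semi-directed cycle for some class on $n$ vertices, while for $t\ge n^n$ it returns the essential graph. Last, if the largest complete set of weak lines has $\omega\ge2$ vertices, then the arrows drawn at a threshold $t\ge1$ lie in a common member, for every strictly positive weighting of the class, iff $t\ge\omega-1$.

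**1. Introduction.** A chain graph (CG) is a graph with lines and arrows that has no semi-directed cycle. Under the Markov property of Andersson, Madigan and Perlman (AMP) [2], many CGs may define one statistical model. Andersson and Perlman [3] represent such an equivalence class $\mathcal G$ by its *essential graph* $\mathcal G^*$, which contains $a\to b$ when this arrow occurs in some member and $a\leftarrow b$ occurs in none. All other edges of $\mathcal G^*$ are lines. Their Theorem 3.2 states that this graph, although assembled one edge at a time, is again a CG and belongs to $\mathcal G$. It extends the corresponding theorem for acyclic digraphs (ADGs) [1].

Sonntag and Peña [13] gave an algorithm for $\mathcal G^*$, and Peña [10] gave one for the edges shared by all members. Roverato and Studený [11] found a second representative, the largest deflagged graph, which is defined by comparing whole graphs. These results concern which configurations occur in a class. For ADGs it is also common to ask how often they occur, for instance when causal effects are listed with multiplicities [9] or members are sampled uniformly [14].

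Counting suggests a more informative representative. The class of $a-b-c$ has six members. Three contain $a\leftarrow b$ and only one contains $a\to b$, so majority vote gives $a\leftarrow b\to c$, which is a member. In general, for $t\ge1$, let $\mathcal G^t$ contain an arrow when it occurs more than $t$ times as often as its reverse. Then $\mathcal G^t$ always has the correct skeleton and triplexes and contains every essential arrow (Lemma 2.1). Only adicyclicity is in doubt. This paper determines how far the theorem of [3] extends in this direction.

The closest earlier results belong to the theory of voting. The theorems of Arrow [4] and Wilson [15] limit the pairwise aggregation of rankings, and they have analogues for graphs [7] and causal judgments [5]. These theorems allow the voters' opinions to be chosen freely. Here the electorate is dictated by the model, since every member of the class votes exactly once. Fishburn [8] found majority cycles in another electorate of this kind, the linear extensions of a partial order. To classify all rules, however, one must control the frequencies exactly. We know of no earlier result that does so for Markov equivalence classes.

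In Section 3 we show that every strictly positive rational prior on an AMP class becomes the marginal of a uniform prior when suitable variables are appended, none of them a parent of an original variable (Theorem 3.1). In Section 4 we deduce that $\mathcal G^*$ is the only representative obtainable edge by edge from relative frequencies (Theorem 4.1). No continuity, monotonicity or invariance under relabeling is assumed. A version for ADGs and label-invariant rules is Corollary 4.1. In Section 5 the threshold may grow with the number $n$ of vertices, and we show that it must reach $n^{(1-o(1))n}$ before $\mathcal G^t$ is always a CG (Theorem 5.1). Section 6 gives the exact threshold for the weaker requirement that, for every prior, the selected arrows occur together in some member (Theorem 6.1).

**2. Graphical terminology.** Graphs are finite, and $G_A$ is the subgraph of $G$ induced by $A$. We write $a\Rightarrow b$ if $a\to b$ or $a-b$, and $\mathrm{pa}_G(b)=\{a\mid a\to b\in G\}$. For adjacent $a,b$, the *mark* $\mu_G(a,b)$ is $1$, $0$ or $-1$ according as $a\to b$, $a-b$ or $a\leftarrow b$.

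A graph is a CG iff it has a *height function* $h$, meaning that $\mu_G(a,b)$ is the sign of $h(b)-h(a)$ on every edge. On $n$ vertices the heights may be taken in $\{1,\dots,n\}$, so a skeleton carries at most $n^n$ CGs.

A triple $(a,b,c)$ is *unshielded* if $a$ and $c$ are distinct, nonadjacent and both adjacent to $b$. It is a *triplex* if also $\mu_G(a,b)+\mu_G(c,b)>0$. Thus a triplex is an *immorality* $a\to b\leftarrow c$ or a *flag*, $a\to b-c$ or $a-b\leftarrow c$. An unshielded triple is not a triplex iff

$$\mu_G(a,b)\le\mu_G(b,c). \tag{2.1}$$

In that case $a\to b$ forces $b\to c$.

By [2] (see [3], Theorem 3.1), two CGs are AMP Markov equivalent iff their skeletons and triplexes agree. A *class* means an AMP equivalence class unless ADGs are specified. An edge of $\mathcal G^*$ is *strong* if it has the same mark in all members, and *weak* otherwise. We use two results of [3].

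**F1** (Theorem 3.2). $\mathcal G^*\in\mathcal G$.

**F2** (Lemmas 3.2(a) and 3.3, Proposition 4.1(a)). In each chain component of $\mathcal G^*$ the lines are all strong or all weak. The components with weak lines, called *weak components*, are chordal. No flag of $\mathcal G^*$ contains a weak line.

An orientation of an undirected graph is *perfect* if it is acyclic and has no immorality. A vertex is *simplicial* if its adjacent vertices form a complete set. A nonempty chordal graph has a simplicial vertex. By maximum cardinality search, it also has a perfect orientation whose vertex ordering begins with any prescribed ordering of a complete set (cf. [3], Section 2). Its perfect orientations form an ADG class.

A *prior* $\pi$ on $\mathcal G$ is a probability distribution that gives positive mass to every member. It is *rational* if all masses are rational. Put $p_{ab}=\pi\{G\mid a\to b\in G\}$, and call $(p_{ab},p_{ba})$ the *frequency pair* of $(a,b)$. The frequency of $a-b$ is then $1-p_{ab}-p_{ba}$.

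DEFINITION 2.1. For $t\ge1$, the *threshold graph* $\mathcal G^t_\pi$ has the skeleton of $\mathcal G$ and contains $a\to b$ iff $p_{ab}>t\,p_{ba}$. Its other edges are lines. For the uniform prior we write $\mathcal G^t$.

LEMMA 2.1. *The graph $\mathcal G^t_\pi$ arises from $\mathcal G^*$ by orienting some weak lines, and it has the same triplexes as the members of $\mathcal G$.*

PROOF. On an edge that is not a weak line, $p_{ab}$ or $p_{ba}$ vanishes, and the two graphs agree. An edge of a triplex never points away from the middle vertex, so it is not a weak line. By F1, every triplex is therefore retained.

If $(a,b,c)$ is unshielded and not a triplex of $\mathcal G$, then (2.1) gives $p_{ab}\le p_{bc}$ and $p_{cb}\le p_{ba}$. Hence $a\to b\in\mathcal G^t_\pi$ implies $b\to c\in\mathcal G^t_\pi$. The same holds with $a$ and $c$ interchanged, so no triplex is created. □

In particular, $\mathcal G^t_\pi\in\mathcal G$ whenever all weak components are trees.

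**3. Marginals of the uniform prior.** Fix a class $\mathcal G$ on a set $V$ of $n\ge1$ vertices. We enlarge it so that the number of extensions of each member can be prescribed, up to a common factor.

Let $Z$ be a finite set of *probes*. Each probe $z$ has a base $b(z)\in V$ and a set $P(z)\subseteq V$ of vertices adjacent to $b(z)$. The probes *available* in $G\in\mathcal G$ are

$$A(G)=\{z\in Z\mid \mathrm{pa}_G(b(z))=P(z)\}.$$

Let $S$ be a finite set of *switches*. Each switch $s$ has a set $Z_s\subseteq Z$, and we require $\bigcup_s Z_s=Z$.

For $G\in\mathcal G$, form $G^+$ by adding the probes, the switches, vertices $o,o',o'',u,u'$, and a vertex $g_v$ for each $v\in V$. The new edges are the following arrows:

- $o'\to o\leftarrow o''$ and $o\to u'\leftarrow u$;
- $o\to g_v\leftarrow v$ and $g_v\to u$, for $v\in V$;
- $o\to s\to u'$, for $s\in S$, and $s\to z$, for $z\in Z_s$;
- $b(z)\to z$, for $z\in Z$, and $v\to z\leftarrow g_v$, for $v\in P(z)$.

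The new arrows form an acyclic graph and none points into $V$, so $G^+$ is a CG. A triplex of $G^+$ with middle vertex in $V$ lies inside $V$, and the other triplexes do not depend on $G$. Thus all the graphs $G^+$ belong to one class $\mathcal H$.

LEMMA 3.1. *The members of $\mathcal H$ are exactly the graphs obtained from some $G^+$, $G\in\mathcal G$, by converting the following arrows into lines:*

(i) *at most one of $o'\to o$ and $o''\to o$;*

(ii) *any set of arrows $v\to g_v$ with $\mathrm{pa}_G(v)=\varnothing$;*

(iii) *at most one arrow $s\to u'$, in which case the switch $s$ is said to be on;*

(iv) *any set of arrows $b(z)\to z$ with $z\in A(G)$, subject to $z\notin Z_s$ if $s$ is on.*

PROOF. Let $H\in\mathcal H$. Its induced subgraph $G=H_V$ belongs to $\mathcal G$. At least one of $o'\to o$ and $o''\to o$ occurs in $H$. Successive applications of (2.1) show that $H$ contains

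- all arrows $o\to g_v$, $o\to s$ and $o\to u'$;
- all arrows $g_v\to u$, $g_v\to z$ and $s\to z$ of $G^+$, since $o$ is adjacent neither to $u$ nor to a probe;
- the arrow $u\to u'$, since $g_v$ is not adjacent to $u'$.

Each arrow of the four kinds in (i)–(iv) lies in an immorality of $G^+$, namely $o'\to o\leftarrow o''$, $v\to g_v\leftarrow o$, $s\to u'\leftarrow u$, or $b(z)\to z\leftarrow s$ with $z\in Z_s$. So none is reversed in $H$. For $v\in P(z)$, the path $v\Rightarrow g_v\to z$ now forces $v\to z$. Hence $H$ arises from $G^+$ by converting arrows of these four kinds only.

The restrictions in (i) and (iii) hold because the two arrows of an immorality cannot both become lines. If $v-g_v\in H$, a parent of $v$ would give a new flag, and this proves (ii).

Suppose that $b-z\in H$, where $b=b(z)$. Every parent of $b$ must be adjacent to $z$, so $\mathrm{pa}_G(b)\subseteq P(z)$. For $v\in P(z)$, the path $v\to z-b$ forces $v\to b$. Thus $z\in A(G)$. If $s$ were on and $z\in Z_s$, then

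$$s\to z-b\Rightarrow g_b\to u\to u'-s$$

would be a semi-directed cycle. This proves (iv).

Conversely, let $H$ be obtained from $G^+$ as described. Take heights $h:V\to\{1,\dots,n\}$ for $G$. Put $h(o)=-1$, $h(u)=n+1$ and $h(u')=n+2$, and assign the remaining heights as follows.

| Vertex | If its arrow in (i)–(iv) is converted | Otherwise |
|---|---|---|
| $o'$, $o''$ | $-1$ | $-2$ |
| $g_v$ | $h(v)$ | $h(v)+\frac12$ |
| $s$ | $n+2$ | $0$ |
| $z$ | $h(b(z))$ | $n+3$ |

This is a height function for $H$. The only case that is not immediate is a probe with $b(z)-z\in H$. Its adjacent switches are off and have height $0$. Each $v\in P(z)$ is a parent of $b(z)$, so $h(v)\le h(g_v)<h(b(z))$. Thus $H$ is a CG.

No triplex is destroyed, since the edges inside $V$ are unchanged and at most one arrow into each new vertex is converted. A triplex could be created only if an unshielded $a\to b\to c$ became $a\to b-c$. But for every converted arrow, all parents of its tail are adjacent to its head. Indeed, the tail has no parents in (i) and (ii), the single parent $o$ in (iii), and the parents $P(z)$ in (iv). Hence $H\in\mathcal H$. □

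Let $\iota(G)$ be the number of vertices without parents in $G$. By Lemma 3.1,

$$\#\{H\in\mathcal H\mid H_V=G\}=3\cdot2^{\iota(G)}\Big(2^{|A(G)|}+\sum_{s\in S}2^{|A(G)\setminus Z_s|}\Big). \tag{3.1}$$

THEOREM 3.1. *Let $\pi$ be any rational prior on any class $\mathcal G$ with vertex set $V$. There is a class $\mathcal H$ such that:*

(a) *$\mathcal H^*$ is obtained from $\mathcal G^*$ by adding new vertices and arrows whose heads are new vertices;*

(b) *if $H$ is uniformly distributed on $\mathcal H$, then $H_V$ has distribution $\pi$.*

PROOF. For any choice of probes and switches, Lemma 3.1 gives $\mathcal H^*=(\mathcal G^*)^+$, which is (a).

For (b), take $k$ probes for every pair $(b,P)$, where $b\in V$ and $P$ is a set of vertices adjacent to $b$. Put $\lambda=2^k$. For $G,K\in\mathcal G$, let $\alpha(G,K)$ count the vertices that have the same parents in $G$ and $K$. Then

$$|A(G)|=kn,\qquad |A(G)\cap A(K)|=k\,\alpha(G,K).$$

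A member is determined by its parent sets, so $\alpha(G,K)<n$ for $G\ne K$. The matrix $\Lambda=(\lambda^{\alpha(G,K)-n})_{G,K}$ therefore tends to the identity as $k\to\infty$.

Put $w(G)=2^{-\iota(G)}\pi(G)$, and fix a rational $\delta$ with $0<\delta<\min_G w(G)$. For large $k$, the vector

$$\gamma=\Lambda^{-1}(w-\delta\mathbf 1)$$

exists and has positive rational entries. Choose a positive integer $N$ such that all $N\lambda^{-n}\gamma_K$ are integers and $N\delta$ is an integer greater than $\lambda^n$. For each $K\in\mathcal G$, take $N\lambda^{-n}\gamma_K$ switches with $Z_s=Z\setminus A(K)$. Take also $N\delta-\lambda^n$ switches with $Z_s=Z$, so that $\bigcup_sZ_s=Z$. The last factor in (3.1) becomes

$$\lambda^n+(N\delta-\lambda^n)+N(\Lambda\gamma)_G=Nw(G).$$

Thus $G$ has exactly $3N\pi(G)$ extensions. □

REMARK 3.1. Theorem 3.1 depends on weak arrows. The members of an ADG class correspond to the perfect orientations of the chain components of its essential graph [1]. An enlargement of the form (a) therefore leaves the uniform prior on an ADG class uniform.

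REMARK 3.2. The exact construction may be very large, but polynomially many vertices suffice to single out one member $K$. Use $k$ probes for each pair $(b,\mathrm{pa}_K(b))$ and one switch. By (3.1), any other member has at most $2^{n+1-k}$ times as many extensions as $K$. Hence $O(n^2\log(2n)+n\log(1/\varepsilon))$ new vertices give $K$ probability at least $1-\varepsilon$.

For ADGs, a conclusion like (b) holds on a complete set if lines may be added. We use the following construction, which is needed again in Section 5.

Let a complete set $Q$ be partitioned into $Q_1,\dots,Q_{m+1}$, where the last part may be empty. A *ladder* on this partition is a chordless path $y_0,y_1,\dots,y_m$ of new vertices in which $y_i$ is joined to $Q_1\cup\dots\cup Q_i$ and to no other vertex of $Q$. Call $y_0$ its *tip*. If $y_0,\dots,y_m$ are deleted in this order, each is simplicial when deleted. So attaching a ladder preserves chordality.

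LEMMA 3.2. *In a triplex-free CG on a ladder and its complete set, $y_0\to y_1$ forces every edge between $Q_i$ and $Q_j$, $i<j$, to point into $Q_j$.*

PROOF. By (2.1), $y_{i-1}\to y_i$ for $1\le i\le m$. As $y_{i-1}$ is adjacent to no vertex of $Q_i$, all edges from $y_i$ point into $Q_i$. As $y_i$ is adjacent to no vertex of $Q_j$, the assertion follows from (2.1) once more. □

PROPOSITION 3.1. *Let $\pi$ be a strictly positive rational distribution on the orderings of a complete set $Q$ with $|Q|=k\ge2$. There is a chordal graph containing $Q$ whose uniformly random perfect orientation orders $Q$ according to $\pi$.*

PROOF. For each ordering $\sigma$, attach a ladder with $m=k-1$ and $Q_i=\{\sigma_i\}$. The resulting graph $U_0$ is connected and chordal. Each perfect orientation has exactly one source, because a shortest path between two sources would contain an immorality.

Let $C_\sigma$ count the perfect orientations that induce $\sigma$. Let $E\ge1$ count those whose source is the tip of the ladder of $\sigma$. By symmetry $E$ does not depend on $\sigma$, and by Lemma 3.2 these $E$ orientations all induce $\sigma$.

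Now attach $\ell_v-1$ leaves to each vertex $v$ of $U_0$. A perfect orientation with source $v$ has exactly $\ell_v$ extensions: at most one leaf is a parent, and it must be attached to $v$. Take $\ell_v=E+L_\sigma$ at the tip belonging to $\sigma$, and $\ell_v=E$ elsewhere. Then $E(C_\sigma+L_\sigma)$ perfect orientations induce $\sigma$. Finally put $L_\sigma=N\pi(\sigma)-C_\sigma$, with $N$ chosen to make these nonnegative integers. □

**4. Characterization of the essential graph among edge rules.** Vertices are now drawn from a fixed infinite set. By F1, an edge that has both orientations in a class is a line in some member. Hence every frequency pair of a rational prior lies in

$$T=\{(p,r)\in\mathbb Q^2\mid p,r\ge0,\ p+r<1\}\cup\{(1,0),(0,1)\}.$$

The weak lines are the edges whose pair lies in $T^\circ=\{(p,r)\in T\mid p,r>0\}$.

DEFINITION 4.1. An *edge rule* $\varphi$ is a family of maps $\varphi_{ab}:T\to\{-1,0,1\}$, one for each ordered pair of distinct vertices, with $\varphi_{ba}(r,p)=-\varphi_{ab}(p,r)$. It is *neutral* if $\varphi_{ab}$ does not depend on $a,b$. For a rational prior $\pi$, the graph $\varphi(\mathcal G,\pi)$ has the skeleton of $\mathcal G$ and the marks $\varphi_{ab}(p_{ab},p_{ba})$. For the uniform prior we write $\varphi(\mathcal G)$.

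The essential graph is given by the neutral rule $\varphi^*$ that takes the value $1$ if $p>0=r$, the value $-1$ if $r>0=p$, and $0$ otherwise.

LEMMA 4.1. *Rational priors with the following frequency pairs exist.*

(a) *Given $(p,r)\in T^\circ$ and a sufficiently large $k$, on the class of the complete graph on $v_1,\dots,v_k$: the pair $(p,r)$ on every $(v_i,v_{i+1})$, with indices modulo $k$.*

(b) *Given $(p,r),(p',r')\in T^\circ$ with $p<p'$ and $r>r'$, on the class of $a-b-c$: the pair $(p,r)$ on $(a,b)$ and $(p',r')$ on $(b,c)$.*

(c) *Given rational $p,p'\in(0,1)$, on the class of the graph with edges $a-c$, $a\to b$, $c\to b$, $d\to b$: the pair $(p,0)$ on $(a,b)$ and $(p',0)$ on $(c,b)$. In this class $a-c$ is a weak line.*

PROOF. In each case we attain all rational targets in an open set of parameters, allowing zero masses. This suffices. If $f$ is the target and $f_0$ is the value for the uniform prior, attain $(f-\delta f_0)/(1-\delta)$ for a small rational $\delta>0$, and then mix in the uniform prior with weight $\delta$.

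(a) Consider distributions invariant under rotation of the indices; the uniform prior is one. The undirected graph gives the pair $(0,0)$. Equal masses on the $k$ rotations of the ordering $v_1,\dots,v_k$ give $(1-1/k,1/k)$, and the reversed orderings give $(1/k,1-1/k)$. For large $k$, the point $(p,r)$ is interior to the triangle spanned by these three pairs.

(b) The members are the pairs of marks satisfying (2.1). The two prescribed distributions on $\{-1,0,1\}$ are stochastically ordered, so their quantile coupling is supported on members.

(c) The only unshielded triples are the triplexes $(a,b,d)$ and $(c,b,d)$. Keeping $d\to b$, any heights with $h(a),h(c)\le h(b)$ give a member. So the edge $ac$ takes all three marks, and all four combinations of line and arrow occur on $ab$ and $cb$. Give these combinations the product distribution. □

THEOREM 4.1. *Let $\varphi$ be an edge rule.*

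(a) *$\varphi(\mathcal G)\in\mathcal G$ for every class $\mathcal G$ iff $\varphi=\varphi^*$.*

(b) *If $\varphi$ is neutral and is nonzero at some point of $T^\circ$, then some $\varphi(\mathcal G)$ contains a directed cycle.*

(c) *If $\varphi$ is neutral, then $\varphi(\mathcal G)$ is a CG for every $\mathcal G$ iff $\varphi$ is one of $\varphi^*$, $0$ and $-\varphi^*$.*

PROOF. By Theorem 3.1, every $\varphi(\mathcal G,\pi)$ with $\pi$ rational is the subgraph induced on $V$ by some $\varphi(\mathcal H)$, where the members of $\mathcal H$ restrict to members of $\mathcal G$. Membership, adicyclicity and absence of directed cycles, when assumed for all uniform priors, therefore hold for all rational priors. Part (b) now follows from Lemma 4.1(a).

(a) "If" is F1. For "only if," we first show that $\varphi$ vanishes on $T^\circ$. Write $(p,r)\prec(p',r')$ if $p<p'$ and $r>r'$. For distinct $a,b,c$ and $f\prec f'$ in $T^\circ$, Lemma 4.1(b) and (2.1) give

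$$\varphi_{ab}(f)=1\quad\Longrightarrow\quad\varphi_{bc}(f')=1. \tag{4.1}$$

Suppose that $\varphi$ does not vanish on $T^\circ$. By antisymmetry, $\varphi_{v_1v_2}(f)=1$ for some $v_1,v_2$ and $f\in T^\circ$. Choose $f'\succ f$ in $T^\circ$, choose $k\ge3$ for $f'$ as in Lemma 4.1(a), and choose further vertices $v_3,\dots,v_k$.

For each $i=1,\dots,k$, divide the segment from $f$ to $f'$ into $i$ equal parts and apply (4.1) $i$ times around the cycle. This gives $\varphi_{v_{i+1}v_{i+2}}(f')=1$. With the prior of Lemma 4.1(a), the rule thus returns a directed cycle, a contradiction.

Next let $0<p<1$, and use Lemma 4.1(c) with $p'=2/3$. The member returned by $\varphi$ contains the line $a-c$. Its marks on $(a,b)$ and $(c,b)$ are therefore equal, and they are not $-1$. If $\varphi_{ab}(p,0)=0$, it follows that $\varphi_{cb}(2/3,0)=0$ for every $c\ne a,b$.

The class of $c\to b\leftarrow c'$ has three members, and both edges have the pair $(2/3,0)$. For $c,c'\ne a$ the rule would return $c-b-c'$, which is not a member. Hence $\varphi_{ab}(p,0)=1$, and antisymmetry settles the pairs $(0,p)$.

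The remaining pairs $(1,0)$, $(0,1)$ and $(0,0)$ belong to strong edges, on which all members agree with $\varphi^*$. Such edges exist with any prescribed endpoints. Examples are the arrow $o\to u'$ of Lemma 3.1 and a line of a chordless undirected 4-cycle ([3], Lemma 3.3). Thus $\varphi=\varphi^*$.

(c) The three rules give CGs, by F1. Conversely, let $\varphi$ be neutral and always give a CG. It vanishes on $T^\circ$ by (b), and at $(0,0)$ by antisymmetry. The triangle in Lemma 4.1(c) shows that $\varphi(p,0)$ has a common value $\eta$ for $0<p<1$.

Apply Lemma 3.1 to the class of $a-b$, with one switch and one probe $z$, where $b(z)=b$ and $P(z)=\{a\}$. In the resulting class $a-b$ is a weak line, $b\to z$ is a weak arrow and $a\to z$ is a strong arrow. Adicyclicity of this triangle gives $\varphi(1,0)=\eta$. Hence $\varphi=\eta\varphi^*$. □

The restriction to edge rules is needed, as the largest deflagged graph [11] shows.

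COROLLARY 4.1. *Let $\psi:\mathbb Q\cap[0,1]\to\{-1,0,1\}$ satisfy $\psi(1-p)=-\psi(p)$ and $\psi(1)=1$. For each ADG class, give $(a,b)$ the mark $\psi(p)$, where $p$ is the proportion of its ADGs containing $a\to b$. If no directed cycle ever results, then this graph is always the ADG essential graph.*

PROOF. Let $p\in(0,1)$ be rational, and take $k$ with $1/k<p<1-1/k$. As in Lemma 4.1(a), mix the rotations of an ordering, their reversals and the uniform distribution on orderings. This gives a strictly positive rational distribution under which every $v_i\to v_{i+1}$ has probability $p$. By Proposition 3.1, $\psi(p)\ne0$ would produce a directed cycle. □

**5. A lower bound for the threshold.** Theorem 4.1 excludes every fixed threshold $t$. We now allow $t$ to depend on the number of vertices. The class of an undirected graph consists of the triplex-free CGs on its skeleton.

A *branch* is a connected chordal undirected graph $B$ with a root $x$ of degree one. Let $x'$ be the vertex adjacent to $x$. Let $W_0,W_1,W_2$ count the triplex-free CGs on $B$ that contain $x\to x'$, $x-x'$ and $x\leftarrow x'$, respectively. Then $W_0\ge1$. Put

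$$\rho(B)=\frac{W_0+W_1}{W_0},\qquad R(B)=\frac{W_0+W_1+W_2}{W_0}.$$

Let $\Delta$ be the undirected graph on $a,b,c,d$ with all edges except $bd$. It carries at most $\kappa=4^4$ CGs.

LEMMA 5.1. *Attach branches $B$ and $B'$ to $\Delta$ by identifying their roots with $d$ and $a$, respectively. Let $\mathcal G$ be the class of the resulting undirected graph, and put*

$$M=\max\{R(B),\,R(B'),\,\rho(B)\rho(B')\}.$$

*Then $\mathcal G^t$ has a semi-directed cycle whenever*

$$\frac{\kappa M}{\min\{R(B),R(B')\}}\le t<\frac M\kappa. \tag{5.1}$$

PROOF. Let $G$ be a triplex-free CG on $\Delta$. Give a vertex type 0 if it has a parent, type 1 if it has no parent but lies on a line, and type 2 otherwise.

Every cycle of the whole graph lies in $\Delta$ or in one branch. So the only compatibility condition between $G$ and a branch is (2.1) at the root. It allows $W_0$, $W_0+W_1$ or $W_0+W_1+W_2$ extensions, according as the root has type 0, 1 or 2. Define the *weight* of $G$ to be its number of extensions divided by $W_0(B)W_0(B')$.

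The vertices $d$ and $a$ are adjacent, so if one has type 2, the other has type 0. Thus every weight is at most $M$. The following heights give three triplex-free CGs on $\Delta$.

| Heights | Weight | Arrows included |
|---|---|---|
| $d<c<a<b$ | $R(B)$ | $a\to b$, $c\to a$ |
| $a<b<c<d$ | $R(B')$ | $a\to b$, $b\to c$ |
| $d=a<c<b$ | $\rho(B)\rho(B')$ | $a\to b$ |

On the other hand, $b\to a$ forces $a\to d$, so every $G$ containing $b\to a$ has weight 1. Consequently

$$\frac{p_{ab}}{p_{ba}}\ge\frac M\kappa,\qquad \frac{p_{ac}}{p_{ca}}\le\frac{\kappa M}{R(B)},\qquad \frac{p_{cb}}{p_{bc}}\le\frac{\kappa M}{R(B')}.$$

Under (5.1), $\mathcal G^t$ contains $a\to b\Rightarrow c\Rightarrow a$. □

LEMMA 5.2. *If a simplicial vertex is added to a skeleton with fewer than $n$ vertices, then each triplex-free CG has at least one and at most $2n$ triplex-free CG extensions.*

PROOF. The new vertex can be made a sink. In any extension, its marks are determined by its position among the heights of its adjacent vertices. These vertices form a complete set, so their order is already fixed, and there are at most $2n-1$ positions. □

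THEOREM 5.1. *There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every $t$ with*

$$1\le t\le\Big(\frac{cn}{\log n}\Big)^n,$$

*some class $\mathcal G$ on $n$ vertices has a threshold graph $\mathcal G^t$ that is not a CG. If $t\ge n^n$, then $\mathcal G^t=\mathcal G^*$ for every class on $n$ vertices.*

PROOF. Every nonzero frequency is at least $n^{-n}$, which gives the last assertion. For the first, it suffices to use at most $n$ vertices, since isolated vertices may be added.

Suppose first that $1\le t<8\kappa$. On the class of a triangle, put equal masses on the orderings $c<a<b$ and $a<b<c$, and mix in a small rational multiple of the uniform prior. Then $p_{ac}=p_{ca}$, $p_{bc}=p_{cb}$ and $p_{ab}>8\kappa\,p_{ba}$. Theorem 3.1 gives one fixed class whose threshold graph contains $a\to b-c-a$ for all these $t$.

Now let $t\ge8\kappa$. Put

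$$L=\lceil n^{2/3}\rceil,\qquad \ell=\lceil\log n\rceil,\qquad m=\Big\lfloor\frac{n-4-2L}{\ell+1}\Big\rfloor,\qquad q=m\ell.$$

Let $B'$ and $B_0$ be copies of the path $x_0,\dots,x_L$, rooted at $x_0$. By (2.1), the triplex-free CGs on this path are the nondecreasing sequences of $L$ marks. Hence $\rho(B_0)=L+1$ and $R(B_0)=\binom{L+2}2$.

Take a complete set $Q$ of size $q$, divided into parts $Q_1,\dots,Q_m$ of size $\ell$, and a ladder on this partition, with $Q_{m+1}=\varnothing$. Identify its tip with the end $x_L$ of $B_0$. Add the remaining vertices to $B_0$ one at a time, in the order

$$y_1,\ Q_1,\ y_2,\ Q_2,\ \dots,\ y_m,\ Q_m.$$

Each is simplicial when added. We obtain branches $B_0,B_1,\dots,B_J$. Let $M_j$ be the number $M$ of Lemma 5.1 for $(B_j,B')$. The graph in that lemma has at most $4+2L+m+q\le n$ vertices. We establish three estimates.

(1) $R(B')\ge L^2/2$, and $R(B_j)\ge L^2/2$ for all $j$. Indeed, $x_0\to x_1$ forces all $L$ marks of the path to be 1. The first $L-1$ of them can then be replaced by any of the $\binom{L+1}2$ nondecreasing sequences.

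(2) $M_0=(L+1)^2\le4L^2$ and $M_{j+1}\le2nM_j$. The inequality for $M_{j+1}$ holds because, by Lemma 5.2, each step multiplies each of $W_0,W_1,W_2$ by a factor between 1 and $2n$.

(3) $M_J\ge(2cn/\log n)^n$ for a suitable constant $c>0$ and all large $n$. Every ordering of $Q$ extends to $B_J$ by Lemma 5.2, so $W_0+W_1+W_2\ge q!$. If $x_0\to x_1$, then the path and $y_0\to y_1$ are forced, and Lemma 3.2 fixes all edges between different parts of $Q$. There are at most $\ell^\ell$ choices inside each part. Adding $y_m,\dots,y_1$ in turn and using Lemma 5.2 gives $W_0\le\ell^q(2n)^m$. Since both $m$ and $n-q$ are $O(n/\log n)$,

$$M_J\ge R(B_J)\ge\frac{q!}{\ell^q(2n)^m}\ge\Big(\frac n{\log n}\Big)^ne^{-O(n)}.$$

For large $n$, (3) gives $M_J>\kappa t$. Let $j$ be the least index with $M_j>\kappa t$. This is the right-hand inequality of (5.1). By (1), the left-hand inequality holds if $2\kappa M_j/L^2\le t$.

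If $j=0$, then (2) gives $2\kappa M_j/L^2\le8\kappa\le t$. If $j>0$, then $M_j\le2n\kappa t$, so

$$2\kappa M_j/L^2\le4\kappa^2n^{-1/3}\,t\le t$$

for large $n$. In both cases Lemma 5.1 applies. □

**6. Joint occurrence of frequent arrows.** Even when $\mathcal G^t_\pi$ is not a CG, some member of $\mathcal G$ may contain all its arrows. The threshold for this is much smaller.

It is a known principle that the consistency of quota rules is governed by the sizes of minimal inconsistent sets [6]. For ADGs, Safaeian, Salehkaleybar and Tabandeh ([12], Theorem 28) test a set of arrows by a pairwise condition together with the absence of directed cycles. We need a version in which only cycles inside complete sets are tested, and we derive it from F1.

Let $E$ be a triplex-free CG and $D$ a perfect orientation of its skeleton. Write $E\circ D$ for the result of orienting the lines of $E$ as in $D$; this is the usual composition of sign vectors. It is acyclic, as one sees by comparing heights lexicographically. An immorality of $E\circ D$ would be a triplex of $E$ if it used an arrow of $E$, and an immorality of $D$ otherwise. Thus $E\circ D$ is perfect.

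LEMMA 6.1. *Let $F$ be a set of arrows on edges of a chordal undirected graph $U$. Suppose that every set of at most two arrows of $F$ lies in a perfect orientation, and that $F$ has no directed cycle inside a complete set. Then $F$ lies in a perfect orientation.*

PROOF. Use induction on the number of vertices; the hypotheses pass to induced subgraphs. Write $N[w]$ for $w$ together with its adjacent vertices. Take a simplicial vertex $w$, and let $X=\{v\mid N[v]=N[w]\}$. The set $X$ is complete and its vertices are simplicial. So we may choose $w\in X$ such that no arrow of $F$ leads from $w$ into $X$.

If no arrow of $F$ leaves $w$, orient $U-w$ by induction and make $w$ a sink.

Otherwise $w\to b\in F$ for some $b\notin X$, and $N[b]\supsetneq N[w]$. Let $C$ be a connected component of $U-N[w]$ adjacent to $b$. Let $Y$ be the set of vertices outside $C$ that are adjacent to $C$. Then $b\in Y\subseteq N[w]\setminus\{w\}$, so $Y$ is complete. Call a graph *outward* if all edges between $Y$ and $C$ point into $C$.

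Every perfect orientation containing $w\to b$ is outward. Suppose instead that it contains $c\to y$ with $c\in C$ and $y\in Y$. Then $y\to w$ by (2.1). A shortest path from $b$ to $c$ within $\{b\}\cup C$ remains chordless when $w$ is prefixed, so (2.1) directs it as $w\to b\to\cdots\to c$. This contradicts acyclicity.

Put $U'=U_{Y\cup C}$. By the hypothesis on pairs, $U'$ has an outward perfect orientation, and each arrow of $F$ in $U'$ lies in one. Add two nonadjacent vertices $o,o'$, each with arrows to all of $Y$. The outward perfect orientations of $U'$ then become members of a single class $\mathcal K$, whose triplexes are $(o,y,o')$, $y\in Y$.

In every member of $\mathcal K$, each $y\in Y$ has $o$ or $o'$ as a parent. So every member is outward, by (2.1). By F1, the graph $E=(\mathcal K^*)_{Y\cup C}$ is an outward triplex-free CG. By the definition of $\mathcal K^*$, it contains the reverse of no arrow of $F$.

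Since $w\notin Y\cup C$, induction gives a perfect orientation $D$ of $U'$ containing the arrows of $F$ in $U'$. Then $E\circ D$ is perfect and outward, and it also contains these arrows. Orient $U-C$ by induction, and orient the edges that meet $C$ as in $E\circ D$. No arrow leaves $C$, and the parent set of every vertex is inherited from one of the two perfect orientations. The result is therefore perfect, and it contains $F$. □

THEOREM 6.1. *Suppose that $\mathcal G^*$ has a weak line, and let $\omega$ be the largest size of a complete set in a weak component. For $t\ge1$, the following are equivalent:*

(i) *$t\ge\omega-1$;*

(ii) *for every prior $\pi$, some member of $\mathcal G$ contains all arrows of $\mathcal G^t_\pi$;*

(iii) *for every prior $\pi$, the graph $\mathcal G^t_\pi$ has no directed cycle.*

*If* (i) *fails, then a directed cycle occurs under the uniform prior on some class with the same weak lines as $\mathcal G$.*

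PROOF. Giving each weak component of $\mathcal G^*$ a perfect orientation produces a member of $\mathcal G$. Indeed, the result is adicyclic, and by F2 no triplex is destroyed or created.

(i) ⟹ (ii): Let $\xi$ be a weak component, and let $F$ consist of the arrows of $\mathcal G^t_\pi$ inside $\xi$. By Lemma 2.1 and the preceding observation, it suffices to check the hypotheses of Lemma 6.1. For $G\in\mathcal G$ the CG $G_\xi$ is triplex-free, so composition shows that each single arrow of $F$ lies in a perfect orientation.

Suppose that $a\to b$ and $c\to d$ belong to $F$ but to no common perfect orientation. Fix a perfect $D$ containing $c\to d$. If $a\to b\in G$, then $G_\xi\circ D$ contains $a\to b$, hence also $d\to c$, and the latter arrow must come from $G$. Thus $p_{ab}\le p_{dc}$, and likewise $p_{cd}\le p_{ba}$. This gives the contradiction

$$p_{ab}\le p_{dc}<p_{cd}\le p_{ba}<p_{ab}.$$

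Suppose next that $F$ contains a directed cycle $v_1,\dots,v_k$ with $k\le\omega$. A CG with a forward arrow on this cycle must also have a backward arrow on it. So it has at most $k-1$ times as many forward as backward arrows there. Taking expectations,

$$\sum_ip_{v_iv_{i+1}}\le(k-1)\sum_ip_{v_{i+1}v_i}\le t\sum_ip_{v_{i+1}v_i},$$

contrary to the definition of $F$.

(ii) ⟹ (iii) is immediate.

(iii) ⟹ (i): Let $t<\omega-1$, so that $\omega\ge3$, and let $v_1,\dots,v_\omega$ be complete in a weak component. Each of the $\omega$ rotations of this ordering is induced by some member of $\mathcal G$. Equal masses on these members give

$$p_{v_iv_{i+1}}=(\omega-1)\,p_{v_{i+1}v_i}>0.$$

After a small rational multiple of the uniform prior is mixed in, each ratio still exceeds $t$. Thus $\mathcal G^t_\pi$ has a directed cycle for a rational prior $\pi$. Theorem 3.1 gives the final assertion. □

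**7. Further research.** The following questions remain open.

1. Where, between $(cn/\log n)^n$ and $n^n$, does $\mathcal G^t$ become a CG for all classes on $n$ vertices?
2. How many new vertices are needed in Theorem 3.1, in terms of $|\mathcal G|$ and the denominators of $\pi$?
3. Which priors on an ADG class with incomplete skeleton are marginals of the uniform prior on a larger ADG class?
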